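# Linear control across two time bases: constant gains are asymptotically optimal in a single loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers a plant and a linear time-invariant controller that run on two time bases, whose ratio is constant but only known to lie in $[1,\Lambda]$. The controller may have any order and may be redesigned for each $\Lambda$. For strictly proper scalar plants, rational or with retarded delays, we prove that if every such range can be tolerated, then some constant gain, possibly infinite, leaves no pole in the open right half-plane. The best normalized coprime factor margin converges, as $\Lambda\to\infty$, to that of the best constant gain. When the latter is positive, the excess is $O(1/\log\Lambda)$, and an irrational plant attains this order. For multivariable plants the limit is determined by log-periodic controllers, and these can do strictly better. We construct a rational plant with one input and two outputs that no constant gain stabilizes, but whose margin stays bounded away from zero for all $\Lambda$. The scalar result is applied to linearized TCP/AQM with an unknown round trip time.

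## 1. Introduction

An Active Queue Management (AQM) scheme is tuned in the time unit of the router, whereas TCP reacts in units of its round trip time, which the router does not know. PI and PIE (Hollot et al., 2002; Pan et al., 2013) contain fixed time constants. The L4S architecture avoids smoothing in the network because the round trip time is unknown there (Briscoe et al., 2023).

Belamfedel Alaoui et al. (2022) proposed to give TCP and the AQM separate time bases. They obtained a two dimensional (2D) Roesser model with sufficient LMI conditions for its stabilization, and suggested the same approach for general interconnections.

The limits of linear time-invariant (LTI) control have been studied for other scalar uncertainties. Tannenbaum (1980) and Khargonekar and Tannenbaum (1985) found the largest achievable gain margin. Middleton and Miller (2007) bounded the delay margin. The closest work on clocks is Wakaiki et al. (2017), who found the largest tolerable clock *offset* for sampled first order plants, with equal clock frequencies. Lamperski and Cowan (2016) treated state feedback with a random clock of known law.

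**Motivation:** When plant and controller are placed on different time axes, 2D stability forces the existence of a stabilizing constant gain (Section 2.1). A designer needs much less, namely stability for a bounded range of clock ratios, and can use a controller whose order grows with that range. We ask whether this freedom is worth anything when the range is wide.

In a single loop it is not (Theorems 1 and 2), although the design problem is not convex. The same holds for several scalar loops on independent clocks (Theorem 3). The conclusion fails as soon as one controller reads two outputs (Theorem 4). To our knowledge these results are new.

We use the view of stabilization as avoidance between meromorphic functions, as in Blondel (1994). The link between the zeros of a function in a strip and the growth of its argument is classical (Jessen and Tornehave, 1945). Band-limited powers of $s$ of real or complex order come from Oustaloup et al. (2000).

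**Notation:** $\mathbb H$ is the open right half-plane and $\mathcal S=\{|\operatorname{Im}w|<\pi/2\}$. The Riemann sphere $\hat{\mathbb C}$ carries the chordal distance
$$d(z,y)=\frac{|z-y|}{\sqrt{(1+|z|^2)(1+|y|^2)}}.$$
A *cap* is a ball for $d$. A function is *real* if $g(\bar w)=\overline{g(w)}$. Convergence of functions is locally uniform in $d$, and the constant $\infty$ counts as meromorphic. A function on $\mathcal S$ is *recurrent* if $g(\cdot+t_n)\to g$ for some real $t_n\to+\infty$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Two time base model of the feedback loop

### 2.1 Limitation of the two dimensional model

Let the plant evolve along $t_1$ and the controller along $t_2$:
$$
\begin{aligned}
\partial_{t_1}x^h&=Ax^h+A_\tau x^h(t_1-\tau,t_2)+Bu+B_\tau u(t_1-\tau,t_2),& y&=Hx^h,\\
\partial_{t_2}x^v&=A_Kx^v+B_Ky,& u&=-C_Kx^v-D_Ky.
\end{aligned}
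$$
Call their transfer functions $P$ and $K$. Realizations are assumed to have no hidden modes in $\overline{\mathbb H}$. In the scalar case, $e^{s_1t_1+s_2t_2}$ with $s_1,s_2\in\mathbb H$ is a mode exactly when
$$K(s_2)=-1/P(s_1)\quad\text{in }\hat{\mathbb C}.\tag{1}$$
The values $0$ and $\infty$ account for unstable cancellations.

If there is no mode in $\mathbb H\times\mathbb H$, then every constant gain $K(s_2)$ with $s_2>0$ leaves no closed-loop pole in $\mathbb H$. This holds for any number of channels. However, when the clocks satisfy $t_1=rt_2$, the actual loop is formed by $P(s)$ and $K(rs)$, and only the modes with $s_2=rs_1$ occur.

### 2.2 Margins under an unknown clock ratio

We say that $K$ *weakly stabilizes $P$ at ratio $r$* if this loop has no pole in $\mathbb H$. In the scalar case this means $K(rs)\ne-1/P(s)$ on $\mathbb H$. Thus the constant $\infty$ weakly stabilizes $P$ when $P$ has no zero in $\mathbb H$.

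The *skew margin* of $P$ is the supremum of those $\Lambda$ for which one real rational controller internally stabilizes $P$ at every ratio in $[1,\Lambda]$.

For matrices $P$ and $K$, put
$$\beta(P,K)=\left\|\begin{bmatrix}P\\ I\end{bmatrix}(I+KP)^{-1}\begin{bmatrix}K&I\end{bmatrix}\right\|^{-1}.\tag{2}$$
This is the sine of the smallest angle between the subspaces $\{y=Pu\}$ and $\{u=-Ky\}$. It is continuous in these subspaces, so it is also defined at poles. We have $\beta(0,K)=(1+\|K\|^2)^{-1/2}$, and $\beta(P,K)=d(K,-1/P)$ for scalars.

The infimum of $\beta$ over $\mathbb H$ is the normalized coprime factor margin (Glover and McFarlane, 1989; Vinnicombe, 1993). It is positive exactly when the loop is internally stable. Define
$$b_\Lambda=\sup_K\ \inf_{1\le r\le\Lambda}\ \inf_{s\in\mathbb H}\beta\big(P(s),K(rs)\big),$$
where $K$ runs over real rational controllers of all orders. Let $b_{\rm stat}$ be the same supremum over real constant gains. Then $b_\Lambda$ is nonincreasing and $b_\Lambda\ge b_{\rm stat}$.

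A plant is *regular* if:

- it is real and meromorphic in $\mathbb H$;
- its graph $\{y=P(s)u\}$ extends continuously to $\overline{\mathbb H}\cup\{\infty\}$, with $P(\infty)=0$;
- the graph approaches its values at $0$ and $\infty$ at rates $O(|s|^{\alpha})$ and $O(|s|^{-\alpha})$, for some $\alpha>0$.

Strictly proper rational plants and the retarded plants of Section 2.1 are regular.

### 2.3 Approximately linearized model

Appendix A shows that the linearized TCP fluid model, from $u=-\delta p$ to $y=\delta q$, has transfer function $P(\tau s)$. Here $\tau$ is the equilibrium round trip time and
$$P(s)=\frac{G\,e^{-s}}{(s+a)(s+1)},\qquad a,G>0.\tag{3}$$
The constants $a$ and $G$ depend only on the number of flows, the equilibrium window and the window distribution parameter. With these fixed, an unknown round trip time is exactly an unknown clock ratio.

### 2.4 Problem definition

**Problem 1:** Determine what stability at all ratios in arbitrarily wide ranges requires of the plant.

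**Problem 2:** Determine $\lim_{\Lambda\to\infty}b_\Lambda$, and a class of controllers that approaches it.

The following classical facts will be used.

**Lemma 1.**

1. (Montel) The meromorphic functions on a domain that omit $0,1,\infty$ form a normal family.
2. (Hurwitz) If $g_n\to g$ and $f_n\to f$ on a domain, and $g_n\ne f_n$ at every point, then $g\ne f$ at every point or $g\equiv f$.
3. (Birkhoff) A continuous flow on a nonempty compact metric space has a minimal closed invariant set, and every point of that set is recurrent.
4. (Mergelyan) If $X\subset\mathbb C$ is compact with connected complement, every function continuous on $X$ and holomorphic in its interior is a uniform limit of polynomials.

## 3. Stability analysis and feedback synthesis under an unknown clock ratio

### 3.1 Stability analysis

The substitution $s=e^w$ turns a change of clock into a real translation of $\mathcal S$. The next lemma says that a recurrent scalar controller encloses its real values on every horizontal line.

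**Lemma 2.** Let $g$ be real, holomorphic, nonconstant and recurrent on $\mathcal S$, and bounded on each closed substrip. Let $z_0$ be $\infty$, or a finite point from which $g$ stays bounded away on each closed substrip. For $|\theta|<\pi/2$, let $E_\theta$ be the closure of $g(\mathbb R+i\theta)$. Then every connected subset of $\hat{\mathbb C}$ containing $g(0)$ and $z_0$ meets $E_\theta$.

*Proof.* Suppose that $k=g(0)$ and $z_0$ lie in one component of $\hat{\mathbb C}\setminus E_\theta$. Then $\theta\ne0$.

Call $z\notin E_\theta$ *tame* if $z=\infty$, or if a continuous argument of $g(t+i\theta)-z$ is bounded for $t\in\mathbb R$. All large $z$ are tame. If $z'$ is close to $z$, then $(g-z')/(g-z)$ is uniformly close to $1$ on this line. Hence tameness is constant on each component.

The point $z_0$ is tame. Indeed, if it is finite, $g-z_0$ has a holomorphic logarithm on $\mathcal S$. Its imaginary part is bounded on $\mathbb R$ because $g$ is real there, and its derivative is bounded on closed substrips.

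So $k$ is tame. Since $k$ and $g$ are real, the argument of $g-k$ is also bounded on $\mathbb R-i\theta$.

Choose $x$ such that $g\neq k$ on the segment $x+i[-|\theta|,|\theta|]$, and let $g(\cdot+t_n)\to g$. The change of argument of $g-k$ along the translate of this segment by $t_n$ converges. By the argument principle, the number of zeros of $g-k$ in $[x,x+t_n]\times[-|\theta|,|\theta|]$ is therefore bounded in $n$. But $g-k$ has an isolated zero at $0$, so it has a zero near $t_n$ for every large $n$. This is a contradiction. $\square$

**Theorem 1.** Let $\mathcal P$ be any family of nonconstant scalar meromorphic functions on $\mathbb H$, not necessarily real. Assume that each has a limit in $\hat{\mathbb C}$ as $s\to\infty$, uniformly in closed subsectors, and that at least one of these limits is real.

Suppose that for every $\Lambda$ some real rational controller weakly stabilizes every $P\in\mathcal P$ at every ratio in $[1,\Lambda]$. Then one constant $k\in\mathbb R\cup\{\infty\}$ weakly stabilizes every $P\in\mathcal P$.

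*Proof.* To each $P$ associate $f(w)=-1/P(e^w)$, with limit $z_f$ as $\operatorname{Re}w\to+\infty$. Let $K_n$ be the controller for $\Lambda=e^{2n}$, and put $g_n(w)=K_n(e^{w+n})$. Then
$$g_n(w)\ne f(w-t)\qquad(w\in\mathcal S,\ |t|\le n).\tag{4}$$
After applying one real Möbius map to all these functions, we may assume that some member $f_0$ has $z_{f_0}=\infty$.

*Compactness.* Fix $w_0\in\mathcal S$. Since $f_0$ is not constant, there are three real numbers $t$ for which the values $f_0(w_0-t)$ are finite and distinct. Near $w_0$, and for large $n$, the cross-ratio of $g_n$ with these three translates omits $0,1,\infty$. So $(g_n)$ is a normal family.

Let $X$ be the set of real meromorphic $g$ on $\mathcal S$ such that, for all $f$ and all real $t$, the functions $g$ and $f(\cdot-t)$ differ at every point or are identical. By (4) and Lemma 1(2), $X$ is nonempty and closed. It is translation invariant. It is also compact, because the cross-ratio argument applies near $w_0$ to all but at most three of its members.

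Let $X_0$ be a minimal subset of $X$. If $X_0$ contains a constant $k$, then no $f$ takes the value $k$, and the proof is finished.

*The nonconstant case.* Assume that $X_0$ contains no constant. No $g\in X_0$ is a translate of an $f$, since its translates would then converge to the constant $z_f$. Hence every $g\in X_0$ differs at every point from every translate of every $f$. By Lemma 1(2), it also omits every $z_f$.

In particular, the members of $X_0$ are holomorphic. By compactness and invariance, on each closed substrip they are bounded, and bounded away from any given finite $z_f$.

Fix $g\in X_0$, which is recurrent, and put $k=g(0)\in\mathbb R$. Suppose that $f(x_0+i\theta)=k$ for some $f$. The set
$$\{f(x+i\theta):x\ge x_0\}\cup\{z_f\}$$
is connected and contains $k$ and $z_f$. It is disjoint from the compact set $\{h(i\theta):h\in X_0\}$, which contains $E_\theta$. This contradicts Lemma 2. So every $f$ omits $k$. $\square$

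**Corollary 1.** Let $P=\mathcal N/\mathcal D\ne0$ be strictly proper, with coprime real polynomials $\mathcal N,\mathcal D$.

(a) If $\mathcal N$ and every $\mathcal D+k\mathcal N$, $k\in\mathbb R$, have a root in $\mathbb H$, the skew margin is finite.

(b) If one of these polynomials is Hurwitz, the skew margin is infinite.

(c) The plant $P(s+\varepsilon)$ has infinite skew margin for every $\varepsilon>0$ if and only if one of these polynomials has no root in $\mathbb H$.

*Proof.* Part (a) is Theorem 1. In (b), a constant gain works at every ratio. If $\mathcal N$ is Hurwitz, we use Kwakernaak (1982): one controller stabilizes a compact family of minimum phase plants with fixed numerator and denominator degrees and a fixed sign of the high frequency gain.

In (c), sufficiency follows from (b). For necessity, Theorem 1 gives a value $k_\varepsilon\in\mathbb R\cup\{\infty\}$ that $-1/P$ omits on $\operatorname{Re}s>\varepsilon$. By the open mapping theorem, any limit point of $k_\varepsilon$ as $\varepsilon\to0$ is omitted on $\mathbb H$. $\square$

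**Remark 1.** The plant $(s-3)/(s-1)^3$ has finite skew margin. It has a zero at $3$, and under any finite gain the closed-loop poles sum to $3$.

### 3.2 The value of dynamics in a single loop

**Theorem 2.** For every regular scalar plant, $\lim_{\Lambda\to\infty}b_\Lambda=b_{\rm stat}$. If $b_{\rm stat}>0$, then for all sufficiently large $\Lambda$,
$$b_{\rm stat}\le b_\Lambda\le b_{\rm stat}+\frac{c}{\log\Lambda},\tag{5}$$
where $c$ depends only on $b_{\rm stat}$. There is a regular, irrational plant with $b_{\rm stat}>0$ for which $b_\Lambda-b_{\rm stat}$ has exact order $1/\log\Lambda$.

*Proof.* Fix $b_1>0$ and put $L=\log\Lambda$. Let $K$ have margin at least $b'\ge b_1$ at all ratios in $[1,\Lambda]$. We show that $b_{\rm stat}\ge b'-c/L$ for large $L$, with $c$ depending only on $b_1$. This proves both the limit and (5).

Put $\ell=L/2$, $b=b'-1/L$ and $g(w)=K(e^{w+L/4})$. Let $\Gamma_\theta$ be the image under $-1/P$ of the ray $\arg s=\theta$, together with its ends $0$ and $\infty$. This set is compact and connected, contains $\infty$, and depends continuously on $\theta$. For large $L$,
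$$d\big(g(t+i\theta),\Gamma_\theta\big)\ge b\qquad(0\le t\le\ell,\ |\theta|\le\pi/2).\tag{6}$$
For the points $s=e^{x+i\theta}$ with $|x|\le L/4$, this is the hypothesis on $K$. The remaining points of $\Gamma_\theta$ are within $O(e^{-\alpha L/4})$ of those. In particular $|g|\le1/b$ on the rectangle in (6).

We may assume that every real $k$ satisfies $d(k,\Gamma_{\theta_k})<b$ for some $\theta_k\ge0$, since otherwise $b_{\rm stat}\ge b$. Then $g$ is not constant.

*Step 1: bounded winding.* We claim that if $z\in\mathbb C$ and $d(z,\Gamma_\theta)<b$, then the argument of $g(t+i\theta)-z$ has oscillation at most $c$ on $[0,\ell]$.

Suppose that $z$ and $z'$ lie in one open cap of radius $b$ centred on $\Gamma_\theta$. A circular arc joins them inside this cap. By (6), the quotient $(g-z)/(g-z')$, evaluated on the line, omits a ray. Its argument therefore oscillates by at most $2\pi$. For $z'=\infty$, read $g-z$ for this quotient.

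A maximal $b/2$-separated subset of $\Gamma_\theta$ containing $\infty$ has at most $c$ points. Since $\Gamma_\theta$ is connected, these points are linked by steps shorter than $b$. Thus at most $c$ steps lead from $z$ to $\infty$, which proves the claim.

*Step 2: counting values.* Let $0\le\chi\le1$ be a smooth cutoff supported in $(0,\ell)$ and equal to $1$ on $I=[1,\ell-1]$, with $|\chi'|,|\chi''|\le c$. Suppose that $g\ne z$ on the lines at heights $\theta_1<\theta_2$, and put $U=\log|g-z|$. Green's formula gives
$$2\pi\sum_{\substack{g(w)=z\\ \theta_1<\operatorname{Im}w<\theta_2}}\chi(\operatorname{Re}w)=\int\chi\,\big[\partial_\theta U\big]_{\theta_1}^{\theta_2}\,dt+\int_{\theta_1}^{\theta_2}\!\!\int\chi''U\,dt\,d\theta .$$
Here $\partial_\theta U=-\partial_t\arg(g-z)$. If this argument has oscillation at most $c$ on both lines, integration by parts bounds the first integral by $c$. The number $n(z)$ of solutions of $g=z$ in $I\times[\theta_1,\theta_2]$ then satisfies
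$$n(z)\le c+c\int_{-\pi/2}^{\pi/2}\int_{[0,\ell]\setminus I}\big|\log|g-z|\big|\,dt\,d\theta.\tag{7}$$
The right side has integral at most $c$ over the real interval $|z|\le1/b$, and also over the disc $|z|\le1/b$.

First take $z=k$ real and $\theta_2=-\theta_1=\theta_k$. Step 1 and symmetry justify (7). If $\theta_k=0$, there is no real solution by (6). Integrating the number of real solutions over $k$ gives
$$\int_I|g'(t)|\,dt\le c.\tag{8}$$

Next cover $\hat{\mathbb C}$ by at most $c$ closed cells of diameter at most $b/4$. For each cell that meets some $\Gamma_\theta$ with $\theta\ge0$, let $\vartheta_j$ be the largest such $\theta$, and let $y_j$ be a point of intersection. For nonreal $z$ with $d(z,y_j)\le b/2$, apply (7) with heights $0$ and $\vartheta_j$. On the real line the argument oscillates by at most $\pi$, and on the other line Step 1 applies. The area formula gives
$$\int_I\int_0^{\vartheta_j}|g'|^2\,\mathbf 1_{\{d(g,y_j)\le b/2\}}\,d\theta\,dt\le c.\tag{9}$$

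Let $\nu(t)$ be the sum of $|g'(t)|$ and all the inner integrals in (9). Then $\int_I\nu\le c$. By averaging, some $t_0\in[\ell/4,3\ell/4]$ satisfies
$$\int_Ie^{-|t-t_0|}\nu(t)\,dt\le c/\ell.\tag{10}$$
Our constant gain is $k=g(t_0)$.

*Step 3: the margin of $k$.* Let $y\in\Gamma_\vartheta$ with $0<\vartheta\le\pi/2$. Put $U_y(z)=\psi(d(z,y))$, where $\psi$ is smooth, nondecreasing, constant near $0$ and equal to $\log$ on $[b/4,1]$. On $|z|\le1/b$, the function $U_y$ and its first two derivatives are bounded by $c$. Outside the cap of radius $b/4$ about $y$, it equals $\log d(\cdot,y)$, which is superharmonic. Hence $v=U_y\circ g-U_y(k)$ satisfies
$$\Delta v\le c\,|g'|^2\,\mathbf 1_{\{d(g,y)\le b/4\}}.$$
Choosing the cell that contains $y$ shows that the integral of the right side over $0\le\theta\le\vartheta$ is at most $c\,\nu(t)$.

On $0\le\theta\le\vartheta$, the function
$$h=\frac{\sin(\vartheta-\theta)}{\cosh(t-t_0)+\cos(\vartheta-\theta)}$$
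is harmonic and nonnegative, and it vanishes at $\theta=\vartheta$. Both $h$ and $\nabla h$ are $O(e^{-|t-t_0|})$. Let $\chi_1$ be a cutoff like $\chi$, supported in $I$ and equal to $1$ on $[2,\ell-2]$. Green's formula for $\chi_1h$ and $v$ reads
$$\int\frac{\chi_1(t)\,v(t,\vartheta)}{1+\cosh(t-t_0)}\,dt=\iint\chi_1h\,\Delta v-\iint v\,\Delta(\chi_1h)+\int\chi_1\big(h\,\partial_\theta v-v\,\partial_\theta h\big)\Big|_{\theta=0}dt.$$

The first term on the right is at most $c/\ell$, by (10). The second is $O(e^{-\ell/4})$. On the real line we have $|\partial_\theta v|\le c|g'|$ and $|v|\le c\,\big|\int_{t_0}^t|g'|\big|$, so the third term is also at most $c/\ell$.

On the left, (6) gives $v(t,\vartheta)\ge\log b-U_y(k)$, and the weight has integral at least $1$. Thus $U_y(k)\ge\log b-c/\ell$. For large $\ell$ this means $d(k,y)\ge be^{-c/\ell}$. The case $\vartheta=0$ is (6), and negative angles follow by symmetry. Hence $b_{\rm stat}\ge b'-c/L$.

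*Step 4: sharpness.* Let $b_0=1/\sqrt5$ and $E=\{z:d(z,[1,2])\le b_0\}$. This is a closed Jordan region whose real boundary points are $1/3$ and $\infty$. Let $f$ be a real conformal map of $\mathbb H$ onto $\hat{\mathbb C}\setminus E$ with $f(\infty)=\infty$. It is analytic at $0$ and $\infty$ by reflection, so $P=-1/f$ is regular. Also $b_{\rm stat}=b_0$, and $f$ maps the first quadrant into the lower half-plane.

Let $\varphi_0$ be the midpoint of $[\arctan1,\arctan2]$, and take
$$K(s)=\tan\Big(\varphi_0+\frac1{25L}\log\frac{s+\Lambda^{-2}}{1+\Lambda^{-2}s}\Big).$$
For $s$ in the closed first quadrant, $K(rs)=\tan(\varphi+i\eta)$ with $\eta\ge0$ and with $\varphi$ in the middle half of that interval.

Regard $\mathbb R\cup\{\infty\}$ as the equator. Then $K(rs)$ lies due north of $k=\tan\varphi$, while $y=f(s)$ lies in the closed southern hemisphere. The spherical law of cosines gives
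$$d(K(rs),y)\ge\min\big\{1/\sqrt2,\ d(k,y)+c\,\eta\,|\text{latitude of }y|\big\}.$$
Always $d(k,y)\ge b_0$. If the absolute latitude is below a small fixed constant, then $d(k,y)\ge b_0+c$. Otherwise $s$ lies in a fixed compact set disjoint from $[0,\infty]$, and $\eta\ge c/L$ for all $r\in[1,\Lambda]$ when $L$ is large.

So the margin is at least $b_0+c/L$. Since $K$ is bounded and continuous on $\overline{\mathbb H}\cup\{\infty\}$, it is a uniform limit of real rational functions. $\square$

**Remark 2.** Step 4 uses Bode's gain-phase relation. A gain that drifts by a bounded amount over $\log\Lambda$ units of log-frequency supplies a phase lead of order $1/\log\Lambda$. By (5), no LTI compensator improves the margin by more than this order.

### 3.3 Feedback control synthesis with several channels

Call a controller *log-periodic* if
$$K(s)=\sum_{|j|\le n}K_j\,s^{ij\omega},\qquad K_{-j}=\overline{K_j},\quad\omega>0.$$
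Such a controller is real and bounded on $\mathbb H$. It is unchanged when its clock is multiplied by $e^{2\pi/\omega}$.

**Theorem 3.** Let $P$ be a regular plant of any size.

(a) We have
$$\lim_{\Lambda\to\infty}b_\Lambda=\sup_{K\text{ log-periodic}}\ \inf_{r>0}\ \inf_{s\in\mathbb H}\beta\big(P(s),K(rs)\big).$$

(b) Let $P$ be square, and use controllers $\operatorname{diag}(K_1(r_1s),\dots,K_m(r_ms))$ with scalar real rational $K_j$ and independent ratios $r_j\in[1,\Lambda]$. As $\Lambda\to\infty$, the best worst-case margin tends to the best margin of a constant real diagonal gain.

*Proof.* (a) Let $K$ be log-periodic with margin at least $b$ at every ratio. Let $s$ tend to $0$ or $\infty$ with $rs$ fixed. This shows that every value of $K$ has margin at least $b$ against both $P(0)$ and $P(\infty)$.

Fix $\varepsilon$ and $\Lambda$, and put $K_\delta(s)=K\big((s+\delta)/(1+\delta s)\big)$. For small and for large $|s|$, continuity of the graph of $P$ gives $\beta(P(s),K_\delta(rs))\ge b-\varepsilon$. On the remaining compact set, $K_\delta(rs)\to K(rs)$ as $\delta\to0$, uniformly for $r\in[1,\Lambda]$. Finally, $K_\delta$ is a uniform limit of real rational functions. Hence $b_\Lambda\ge b$.

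Conversely, let $b=\lim b_\Lambda>0$. Take controllers $K_n$ with margin at least $b-1/n$ for $\Lambda=e^{2n}$, and put $g_n(w)=K_n(e^{w+n})$. Testing against values of $P$ near $P(\infty)=0$ shows that $g_n$ is uniformly bounded on $|\operatorname{Re}w|\le n-c$. A subsequence therefore converges to a real holomorphic $g$ with
$$\|g\|\le1/b,\qquad\beta\big(P(e^{x+i\theta}),g(t+i\theta)\big)\ge b\quad(x,t\in\mathbb R,\ |\theta|<\pi/2).\tag{11}$$
The solutions of (11) form a compact translation invariant set, so we may take $g$ recurrent.

Replace $g(w)$ by $g((1-\eta)w)$ with small $\eta>0$. By uniform continuity of the graph of $P$, this costs at most $\varepsilon$ in (11). The new $g$ is bounded and recurrent on a wider strip.

For a return time $T$, put
$$\chi(w)=\pi^{-1/2}\int_0^Te^{-(w-x)^2}dx,\qquad\tilde g(w)=\sum_{j\in\mathbb Z}\chi(w+jT)\,g(w+jT).$$
Then $\tilde g$ is real and $T$-periodic. Since $\sum_j\chi(w+jT)=1$,
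$$\tilde g(w)-g(w)=\sum_{j\ne0}\chi(w+jT)\big(g(w+jT)-g(w)\big).$$

Let $0\le\operatorname{Re}w\le T$. The terms with $|j|\ge2$ sum to $O(e^{-T^2})$. The weights for $j=1$ and $j=-1$ are $O(e^{-(\operatorname{Re}w)^2})$ and $O(e^{-(T-\operatorname{Re}w)^2})$. Where these weights are not small, the corresponding differences tend to zero by recurrence.

So $\tilde g-g\to0$ uniformly on the period rectangle as the return time grows, and $\tilde g$ has margin at least $b-2\varepsilon$. Its Fourier series converges uniformly on $\overline{\mathcal S}$. A partial sum is log-periodic and has margin at least $b-3\varepsilon$.

(b) Let the limit be $b>0$. As above, we obtain bounded real scalar functions $g_1,\dots,g_m$ such that (11) holds for $\operatorname{diag}(g_j(t_j+i\theta))$, with independent $t_j$. Keep $g_2,\dots,g_m$ fixed and choose $g_1$ recurrent. We claim that $g_1$ can be replaced by the constant $g_1(0)$. We may assume that $g_1$ is not constant.

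Fix $\theta,t_2,\dots,t_m$. Let $Z_x\subset\hat{\mathbb C}$ be the set of first entries $z$ that give $\beta<b$ against $P(e^{x+i\theta})$. By Cramer's rule, the entries of the matrix in (2) are quotients of affine functions of $z$ with a common denominator. The matrix is therefore affine in a Möbius coordinate that sends the zero of this denominator to infinity. In that coordinate $\{\beta\ge b\}$ is compact and convex, so $Z_x$ is nonempty and connected.

The set $\{(x,z):z\in Z_x\}$ is open. Hence $\bigcup_xZ_x$ is connected. This union contains $\infty$, as one sees for large $x$, and it misses the closure of $g_1(\mathbb R+i\theta)$. By Lemma 2 it does not contain $g_1(0)$, which proves the claim. Repeat the argument for $g_2,\dots,g_m$. $\square$

The next result shows that log-periodic controllers cannot in general be replaced by constants.

**Theorem 4.** There is a strictly proper real rational plant with one input and two outputs such that every constant gain leaves a closed-loop pole in $\mathbb H$, and yet $\inf_\Lambda b_\Lambda>0$.

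*Proof.* For a small $\varepsilon>0$, take the controller
$$K(s)=\big(\cos\log s+\varepsilon\cos(4\log s),\ \ \sin\log s+\varepsilon\sin(4\log s)\big).$$
With $\zeta=s^i$ and $Z(\zeta)=\zeta+\varepsilon\zeta^4$, its entries satisfy $K_1+iK_2=Z(\zeta)$ and $K_1-iK_2=Z(1/\zeta)$. The positive imaginary axis corresponds to the circle $|\zeta|=\rho$, where $\rho=e^{-\pi/2}$.

Identify $\mathbf a\in\mathbb C^3$ with the function $a_0+a_1K_1+a_2K_2$ of $\zeta$. The vectors whose function has no zero on $|\zeta|=\rho$ form an open set. Let $\mathcal A_\varepsilon$ be its component containing $\mathbf e=(1,0,0)$. Any compact subset of $\mathcal A_0$ lies in $\mathcal A_\varepsilon$ for small $\varepsilon$.

*Step 1.* We show that, for small $\varepsilon$, every nonzero $\mathbf k\in\mathbb R^3$ satisfies $\mathbf k\cdot\mathbf a=0$ for some $\mathbf a\in\mathcal A_\varepsilon$.

If $k_0=0$, take $\mathbf a=\mathbf e$. Otherwise normalize $k_0=1$ and put $\kappa=k_1+ik_2$. For $|u|<1/\rho$ and $|v|<\rho$, the function $(1-u\zeta)(1-v/\zeta)$ belongs to $\mathcal A_0$. Its product with $\mathbf k$ is $1+uv-u\kappa-v\bar\kappa$. If $\kappa\ne0$, this vanishes for
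$$v=-\sigma\frac{\kappa}{|\kappa|},\qquad u=\frac{1-v\bar\kappa}{\kappa-v}.$$
Here $|u|=(1+\sigma|\kappa|)/(|\kappa|+\sigma)$, which is less than $1/\rho$ when $\sigma$ is slightly below $\rho$. By openness and compactness in the projective plane, for each $\eta>0$ the assertion holds for all $|\kappa|\ge\eta$ once $\varepsilon$ is small.

It remains to treat small $\mu=|\kappa|+\varepsilon$. For $\zeta_0$ near the circle $|\zeta|=\rho$, consider
$$Z(\zeta)-\kappa-F(\zeta_0)\big(Z(1/\zeta)-\bar\kappa\big),\qquad F(\zeta)=\frac{Z(\zeta)-\kappa}{Z(1/\zeta)-\bar\kappa}.\tag{12}$$
The corresponding vector annihilates $\mathbf k$. On the annulus $\rho/4\le|\zeta|\le4\rho$,
$$F(\zeta)=\zeta^2e^{R(\zeta)+O(\mu^2)},\qquad R(\zeta)=\varepsilon(\zeta^3-\zeta^{-3})+\bar\kappa\zeta-\kappa/\zeta.$$
By Rouché's theorem, (12) has exactly two zeros in this annulus. Since $R$ is odd, they are $\zeta_0$ and $\zeta_1=-\zeta_0e^{R(\zeta_0)+O(\mu^2)}$. Now
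$$\operatorname{Re}R(\rho e^{i\varphi})=(\rho^3-\rho^{-3})\,\varepsilon\cos3\varphi+(\rho-\rho^{-1})\operatorname{Re}(\bar\kappa e^{i\varphi}).$$
This trigonometric polynomial has mean zero and norm comparable to $\mu$, so its maximum is at least $c\mu$. Choose $\zeta_0$ at a maximum. For small $\mu$ we get $|\zeta_1|>\rho$. After moving $\zeta_0$ slightly inwards, $|\zeta_0|<\rho<|\zeta_1|$.

We must check that this vector lies in the component $\mathcal A_\varepsilon$. Move $\zeta_0$ and $\zeta_1$ radially to the moduli $\rho/2$ and $2\rho$, and follow the vector whose function vanishes at both points. After normalization, that function stays within $O(\varepsilon)$ of $(1-\zeta/\zeta_1)(1-\zeta_0/\zeta)$. It therefore has no other zero in the annulus. The path ends within $O(\varepsilon)$ of a fixed compact subset of $\mathcal A_0$, hence in $\mathcal A_\varepsilon$. This completes Step 1. Fix such an $\varepsilon$.

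*Step 2: the plant.* For each unit vector $\mathbf k$, choose a closed complex affine disc in $\mathcal A_\varepsilon$ on which $\mathbf k\cdot\mathbf a$ has a simple zero at the centre. By Rouché's theorem, a zero persists for nearby $\mathbf k$ and for all uniformly nearby holomorphic discs. So finitely many discs serve for all $\mathbf k$, with a common tolerance.

Place disjoint copies of the closed unit disc along the positive real axis, one for each chosen disc. Join them to each other and to $0$ by segments. Since $\mathcal A_\varepsilon$ is connected, the chosen discs extend to a continuous map from this compact set into $\mathcal A_\varepsilon$ that sends $0$ to $\mathbf e$. By Lemma 1(4), approximate this map by a polynomial map $\Psi$ with $\Psi(0)=\mathbf e$.

Choose a Jordan domain $\Omega$ containing the closed discs, with $0\in\partial\Omega$ and $\Psi(\overline\Omega)\subset\mathcal A_\varepsilon$. Let $\phi:\mathbb H\to\Omega$ be conformal. It extends continuously to the boundary, and we arrange $\phi(\infty)=0$. Put
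$$\mathbf v(s)=\Psi\Big(\phi\Big(\frac{s-i}{\delta}\Big)\Big)-\mathbf e,\qquad\mathbf a(s)=\mathbf e+\mathbf v(s)+\overline{\mathbf v(\bar s)}.$$
As $\delta\to0$, $\mathbf v$ tends to zero uniformly outside any neighbourhood of $i$. For small $\delta$, two properties follow.

First, $\mathbf k\cdot\mathbf a(s)$ has a zero in $\mathbb H$ for every real $\mathbf k\ne0$.

Second,
$$|a_0(s)+a_1(s)K_1(rs)+a_2(s)K_2(rs)|\ge c\qquad(s\in\mathbb H,\ r>0).$$
Near $i$, this holds because $\Psi(\overline\Omega)$ is compact in $\mathcal A_\varepsilon$ and $|(rs)^i|$ is close to $\rho$. Near $-i$, it holds by symmetry. Elsewhere $\mathbf a$ is close to $\mathbf e$ and $K$ is bounded.

Both properties survive uniform approximation of $\mathbf a$ by a real rational function equal to $\mathbf e$ at infinity. Then $P=(a_1,a_2)^T/a_0$ is strictly proper, and the second property shows that this factorization is coprime. The first property rules out every constant gain. The second gives $K$ a positive margin, uniformly over all ratios, and Theorem 3(a) finishes the proof. $\square$

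**Remark 3.** By Section 2.1 and Theorem 1, for a scalar plant 2D weak stabilizability is equivalent to weak stabilizability over every bounded range of ratios, with infinite gain allowed. By Theorem 4, the 2D requirement is strictly stronger once the controller reads two outputs.

## 4. Application to TCP/AQM

Consider the plant (3), and let $S(s)=1/(1+P(\tau s)K(s))$. Fix $M,\omega_0,\gamma>0$ and put $V(s)=M/(1+Ms/\omega_0)$. We require internal stability together with
$$|V(\tau s)S(s)|\le1,\qquad|K(s)S(s)|\le\gamma\qquad(s\in\mathbb H).\tag{13}$$
The first bound attenuates, by about the factor $M$, queue disturbances that are slow compared with the round trip time. The second limits the activity of the marking probability.

**Corollary 2.** Suppose that for every $\Lambda$ some rational LTI AQM meets (13) for all round trip times in an interval $[\tau_0,\Lambda\tau_0]$. Then proportional marking on the instantaneous queue, $\delta p=k\,\delta q$, meets (13) for all round trip times. In particular,
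$$M<1+\frac{\sqrt{(\omega^2+a^2)(\omega^2+1)}}{a},\qquad\text{where }\ \omega+\arctan\omega+\arctan\frac\omega a=\pi.\tag{14}$$

*Proof.* By (13), each controller weakly stabilizes the plants $P/(1+zV)$ and $P+z/\gamma$, for all complex $|z|<1$, over its range of ratios. Theorem 1 gives a constant $k$ that weakly stabilizes all of them. Some $P+z/\gamma$ has a positive real zero, so $k$ is finite.

Therefore $|1+kP|\ge|V|$ and $|1+kP|\ge|k|/\gamma$ on $\mathbb H$. These inequalities give (13) and internal stability.

The gain and phase of (3) decrease with frequency. By the Nyquist criterion, $kP(0)$ lies strictly between $-1$ and the fraction in (14). Finally, $M=V(0)\le1+kP(0)$. $\square$

In scenario A of Belamfedel Alaoui et al. (2022), $a=1-\hat p$. Their value $\hat p\approx0.6$ gives $\omega\approx1.09$, and the right side of (14) is about $5.3$. This bound holds for every $\omega_0$ and $\gamma$. For a known round trip time, by contrast, a stabilizing PI controller meets (13) for every $M$, with suitable fixed $\omega_0$ and $\gamma$.

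## 5. Conclusion

As the uncertainty in the ratio of two time bases grows, the advantage of a scalar LTI controller over a constant gain disappears. When some constant gain stabilizes a regular plant, the remaining improvement in margin is at most of order $1/\log\Lambda$. A controller that reads two outputs on one clock can retain a fixed advantage through log-periodic dynamics.

The results concern LTI controllers, constant clock ratios and, for TCP, the linearized model. Theorem 1 gives no numerical bound on a finite skew margin. Corollary 1 does not decide the skew margin of $P$ itself when all weakly stabilizing gains leave poles on the imaginary axis. The plant in Theorem 4 is obtained by approximation, and its order is not estimated.

## Appendix A. Linearisation

We use the fluid model of Xu et al. (2015), in the notation of Belamfedel Alaoui et al. (2022) and with ECN on:
$$\dot W=\frac{W(t-\tau)}{\tau(t-\tau)}\,\Phi\big(W(t),p(t-\tau)\big),\qquad\dot q=\frac{NW}{\tau}-C,\qquad\tau=T_p+\frac qC.$$
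Here $W$ is the window, $q$ the queue, $p$ the marking probability, $N$ the number of flows, $C$ the capacity and $T_p$ the propagation delay. With window distribution parameter $\lambda$,
$$\Phi=(1-p)-\frac{\lambda Wp}{2N}\quad\text{(scenario A)},\qquad\Phi=\frac NW(1-p)-\frac{\lambda Wp}{2N}\quad\text{(scenario B)}.$$

At equilibrium, $\Phi=0$ and $N\hat W=C\hat\tau$. Variations of the factor in front of $\Phi$ therefore have no first order effect, and
$$\hat\tau\,\delta\dot W=-a\,\delta W-a'\,\delta p(t-\hat\tau),\qquad\hat\tau\,\delta\dot q=N\,\delta W-\delta q,$$
where $a=-\hat W\partial_W\Phi>0$ and $a'=-\hat W\partial_p\Phi>0$. The coefficient of $\delta q$ is negative; the appendix of Belamfedel Alaoui et al. (2022) lists the corresponding derivative with the opposite sign.

Taking Laplace transforms gives (3) with $G=Na'$. In scenario A, $a=\lambda\hat W\hat p/(2N)=1-\hat p$.
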